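# Exact Adaptive Quantization in Linear Time, and a Square-Root Threshold for Monge Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stochastic quantization chooses $s$ quantization values for a given vector in $\mathbb R^d$. White and Singal showed that its weighted form minimizes average inner product variance, and gave a $(1+\varepsilon)$-approximation in time $O(d\log(d/\varepsilon))$. We compute the exact optimum deterministically in time $O(d)$, sorting included, when the inputs have $O(\log d)$ bits and $s\le d^{1/2-\eta}$ for a fixed $\eta>0$.

The result follows from a faster algorithm for the shortest $k$-link path in a Monge graph. For integer costs bounded by $U$ and $k\le n^{1/2-\eta}$, we improve the classical $O(n\log U)$ bound to $O(n+n\log U/\log n)$. This also gives linear-time algorithms for one-dimensional $k$-median in the same range, and for length-limited Huffman coding with polynomially bounded frequencies.

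We complement the algorithm with an unconditional lower bound for deterministic algorithms. It matches our dependence on $U$ over a quasi-polynomial range. It also shows that the exponent $1/2$ is sharp: for polynomially bounded costs and $k\le n/2$, linear time is possible exactly when $k\le n^{1/2-\Omega(1)}$.

## 1 Introduction

Quantization stores a vector $w\in\mathbb R^d$ using a small set $Q$ of values. An adaptive quantizer fits $Q$ to $w$. This lowers the error, but an optimization problem must now be solved for every vector. A basic question is whether the best $Q$ can be found in the time it takes to read $w$.

White and Singal [WS26] study this problem for vectors that will be used in inner products. Each $w_i$ is rounded independently and without bias to one of its neighbors $w_i^\downarrow\le w_i\le w_i^\uparrow$ in $Q$. For queries $\mathbf x\sim\mathcal X$, the average variance of the inner product is a weighted mean-squared error.

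**Definition 1 (Average Directional Variance [WS26]).** With $\lambda_i=\mathbb E_{\mathbf x\sim\mathcal X}[\mathbf x_i^2]$,
$$\mathsf{ADV}_{\mathcal X}(w,s)=\min_{|Q|\le s}\ \sum_{i=1}^d\lambda_i\,(w_i^\uparrow-w_i)(w_i-w_i^\downarrow).$$

Equal weights give standard adaptive stochastic quantization (ASQ) [ZLK+17, BBMV24]. After sorting, $\mathsf{ADV}$ is a special case of a classical problem.

**Definition 2 (Monge $k$-link path).** An instance has nodes $0,\dots,n$ and integer costs $c(u,v)\in[-U,U]$ for $u<v$, with
$$c(a,y)+c(b,z)\le c(a,z)+c(b,y)\qquad\text{whenever } a\le b<y\le z. \tag{1}$$
The task is to find a cheapest increasing path from $0$ to $n$ with exactly $k$ links.

The standard approach charges a penalty per link and bisects for the right penalty. Each linear-time pass reveals one bit of it. We show how one linear-time pass can reveal $\Omega(\log n)$ bits, and we determine the range of $k$ in which this is possible.

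### 1.1 Preliminaries

**Model.** We use a word RAM with unit-cost arithmetic on $O(\log(nU))$-bit integers. A cost $c(u,v)$ can be evaluated in constant time. Our lower bound counts only these evaluations, which we call queries. We assume $2\le k<n$, since the other cases are trivial. Constants in upper bounds may depend on $\eta$.

**Penalties.** Let $f(j)$ be the least cost of a $j$-link path from $0$ to $n$. A path is *$\tau$-optimal* if it minimizes its cost plus $\tau$ times its number of links, among paths with the same endpoints. We write:

- $D_\tau(v)$ for the least penalized cost from $0$ to $v$;
- $N_\tau(a,b)$ for the fewest links in a $\tau$-optimal path from $a$ to $b$;
- $G(\tau)=D_\tau(n)-k\tau$ for the Lagrangian dual.

A penalty $\tau$ is *critical* if some $k$-link path from $0$ to $n$ is $\tau$-optimal.

## 2 Background and Motivation

Zhang et al. [ZLK+17] solved ASQ in time $O(d^2s)$. Ben-Basat et al. [BBMV24] reduced this to $O(ds)$ after sorting, using matrix searching as in Wu's algorithm for scalar quantization [Wu91]. White and Singal observed that the algorithms for Definition 2, surveyed in [GLM+17], all apply to $\mathsf{ADV}$.

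| Reference | Time | Restrictions |
|---|---|---|
| [AKM+87, Wu91] | $O(nk)$ | none |
| [AST94], see also [BLP92] | $O(n\log U)$ | integer costs |
| [AST94] | $O(n\sqrt{k\log n}+n\log n)$ | none |
| [Sch98] | $n2^{O(\sqrt{\log k\log\log n})}$ | $k=\Omega(\log n)$ |
| [CL26] | $O(n\log(2+\min\{k,n-k\}))$ | none |
| **Theorem 1** | $O(n+n\log U/\log n)$ | integer costs, $k\le n^{1/2-\eta}$ |

The closest results are the bisection algorithm of Aggarwal, Schieber and Tokuyama [AST94] and the recent strongly polynomial algorithm of Chi and Lian [CL26]. For polynomially bounded costs, none of the earlier bounds is linear once $k$ and $n-k$ both grow.

We build on the Lagrangian framework and the path exchange argument of [AST94, BLP92], in the form given by Wan [Wan24]. Reweighting a graph by previously computed distances is a standard device, used for example in scaling algorithms [GT89]. Our main algorithmic contribution is to use the distances for *two* penalties to compress the graph for all penalties between them.

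## 3 Theoretical Results

### 3.1 Algorithms for Monge Paths

**Theorem 1.** Fix $\eta>0$. For $k\le n^{1/2-\eta}$, a deterministic algorithm finds a cheapest $k$-link path in time
$$O\!\left(n+\frac{n\log U}{\log n}\right).$$

Suppose $[\alpha,\beta]$ contains a critical penalty. The function $D_\beta-D_\alpha$ is nondecreasing along the nodes, and its increments bound those of $D_\tau-D_\alpha$ for every $\tau\in[\alpha,\beta]$. We contract intervals of nodes on which it is nearly constant.

The result is a polynomially smaller Monge graph whose dual approximates $G$ on the whole range. Maximizing that dual shrinks the range by a factor $n^{\Omega(1)}$. The small graph is too dense to write down, so we access it through a data structure built in linear time. Appendix B gives the proof.

### 3.2 Algorithms for $\mathsf{ADV}$ and Related Problems

**Theorem 2.** Fix $\eta>0$. Suppose the $w_i$ and $\lambda_i\ge0$ are $B$-bit integers and $2\le s\le d^{1/2-\eta}$. An exactly optimal set for $\mathsf{ADV}_{\mathcal X}(w,s)$ can be computed deterministically from unsorted input in time $O(d+dB/\log d)$. For $B=O(\log d)$, the time is $O(d)$.

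Fixed-point inputs reduce to integers by scaling. Exact optimization thus has the same time bound as radix sorting the vector.

**Corollary 3.** On $n$ integers of $O(\log n)$ bits, each of the following can be computed deterministically in time $O(n)$:

1. an optimal one-dimensional $k$-median clustering, for $k\le n^{1/2-\eta}$;
2. a $(1+n^{-C})$-approximate one-dimensional $k$-means clustering, for $k\le n^{1/2-\eta}$ and any fixed $C>0$;
3. an optimal length-limited binary prefix code for positive frequencies, for any feasible length limit.

For length limit $D$, the package-merge algorithm takes time $O(nD)$ [LH90], and [CL26] gives $O(n\log D)$. Theorem 2 and Corollary 3 are proved in Appendix D.

### 3.3 Lower Bounds

**Theorem 4.** Let $2\le k\le n/2$ and $U\ge n^4$. In the worst case, every deterministic algorithm for the Monge $k$-link path problem makes
$$\Omega\!\left(n\cdot\min\left\{\frac{\log U}{\log(2+n/k^2)},\ (\log U)^{1/3},\ (\log k)^{1/2}\right\}\right)$$
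queries. The bound $\Omega(n)$ holds for every $U\ge1$.

Theorems 1 and 4 together give the following.

**Corollary 5.**

1. For $n^\eta\le k\le n^{1/2-\eta}$ and $\log U\le(\log n)^{3/2}$, the deterministic complexity is $\Theta(n+n\log U/\log n)$.
2. Fix $C\ge4$, and let $U=n^C$ and $2\le k=k(n)\le n/2$. Deterministic linear time is achievable if and only if $\limsup_{n\to\infty}\log k/\log n<1/2$.

In the hard instances, the cost of a link is a convex function of its length, with nearly linear pieces nested at many scales. An adversary discounts unread entries so that part of the graph prefers shorter links. This moves the critical penalty toward a range of lengths that the algorithm has barely examined. Each discount is spread along a long path, which keeps the costs small when $k$ is near $\sqrt n$. Appendix C gives the proof.

## 4 Discussion

**Limitations.**

- We do not obtain linear time for $\mathsf{ADV}$ for all $s$. Theorem 4 rules this out for deterministic algorithms that use only the Monge property. It is not a lower bound for $\mathsf{ADV}$ itself.
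- The running time depends on the input precision, so the algorithm is not strongly polynomial.
- The results are asymptotic, and we report no experiments.

**Future Work.**

- Can the geometry of $\mathsf{ADV}$ give linear time for $s\ge\sqrt d$?
- Does the square-root threshold persist for randomized algorithms?

## A Technical Preliminaries

We use two known algorithms.

**Lemma A.1 ([Wil88]).** For a Monge instance on $m$ nodes and a penalty $\tau$, all values $D_\tau(v)$ and a $\tau$-optimal path to the last node can be computed with $O(m)$ cost evaluations and $O(m)$ other operations.

**Lemma A.2 (SMAWK [AKM+87]).** In a $p\times q$ Monge matrix, the first minimizing row of a column is nondecreasing in the column. These rows can be found for all columns in time $O(p+q)$.

The remaining lemmas are standard (see [AST94, Wan24]). We prove the forms that we need.

**Lemma A.3 (Exchange).** Let $a\le a'<b'\le b$ and $p\le r\le p'$. Suppose we are given a $p$-link path from $a$ to $b$ and a $p'$-link path from $a'$ to $b'$. In linear time, one can find an $r$-link path from $a'$ to $b$ and a $(p+p'-r)$-link path from $a$ to $b'$ of no greater total cost.

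*Proof.* Write the given paths as $(u_0,\dots,u_p)$ and $(v_0,\dots,v_{p'})$, and set $e=r-p$. Take the least $i\ge1$ with $u_i\ge v_{e+i}$. It exists because $i=p$ qualifies. Then
$$u_{i-1}\le v_{e+i-1}<v_{e+i}\le u_i.$$
By (1), the paths $(v_0,\dots,v_{e+i-1},u_i,\dots,u_p)$ and $(u_0,\dots,u_{i-1},v_{e+i},\dots,v_{p'})$ are as required. ∎

In particular, the least cost between two fixed nodes is convex in the number of links.

**Lemma A.4 (Link counts).**

1. $N_\tau(a,b)$ is nonincreasing in $\tau$. If $[a',b']\subseteq[a,b]$, then $N_\tau(a',b')\le N_\tau(a,b)$.
2. If $a\le z\le b$, then $|N_\tau(a,z)+N_\tau(z,b)-N_\tau(a,b)|\le1$.
3. If $\tau\le\tau'$, then $D_{\tau'}(v)-D_\tau(v)$ is nondecreasing in $v$ and lies in $[0,(\tau'-\tau)N_\tau(0,n)]$.

*Proof.* (1) The least penalized cost from $a$ to $b$ is concave in $\tau$, with right derivative $N_\tau(a,b)$. This gives the first claim.

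For the second, we may assume that the intervals share an endpoint. Suppose $p'=N_\tau(a',b')>p=N_\tau(a,b)$. Apply Lemma A.3 with $r=p'$ if $a=a'$, and with $r=p$ if $b=b'$. We obtain a $p$-link path on the inner interval and a $p'$-link path on the outer one. Their total penalized cost is no greater than before, so both are $\tau$-optimal. This contradicts the minimality of $p'$.

(2) The case $z=b$ is trivial. Otherwise, take a $\tau$-optimal path with fewest links, and its link $(x,y)$ with $x\le z<y$. Its subpaths are also optimal with fewest links. By part 1, both $N_\tau(a,z)-N_\tau(a,x)$ and $N_\tau(z,b)-N_\tau(y,b)$ lie in $\{0,1\}$. Now use $N_\tau(a,b)=N_\tau(a,x)+1+N_\tau(y,b)$.

(3) The difference equals $\int_\tau^{\tau'}N_t(0,v)\,dt$. Apply part 1. ∎

**Lemma A.5 (Critical penalties).**

1. The critical penalties are the maximizers of $G$. They form a nonempty interval in $[-3U,3U]$ with integer endpoints.
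2. Every $\tau$ is within $\max G-G(\tau)$ of this interval.
3. If $N_\tau(0,n)<k$, all critical penalties are at most $\tau$. If $N_\tau(0,n)>k$, they all exceed $\tau$.
4. Given an integer critical penalty, a cheapest $k$-link path can be found in time $O(n)$.

*Proof.* We have $G(\tau)=\min_j\{f(j)+(j-k)\tau\}$. Since $f$ is convex, the critical penalties and the maximizers both form the interval
$$[f(k)-f(k+1),\ f(k-1)-f(k)].$$
Inserting or deleting a node changes the cost of a path by at most $3U$, which gives part 1. Outside this interval, $G$ has nonzero integer slopes, which gives part 2. Its right derivative is $N_\tau(0,n)-k$, which gives part 3.

For part 4, let $\tau$ be the given penalty. All breakpoints of $G$ are integers. Optimal paths for $\tau+\frac12$ and $\tau-\frac12$ are therefore $\tau$-optimal, with at most and at least $k$ links respectively. Compute them by Lemma A.1 and apply Lemma A.3 with $r=k$. ∎

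## B The Algorithm

Set $R=\lceil n^{\eta/3}\rceil$ and $\rho=\lceil\log_R(n+1)\rceil=O(1)$. We may assume that $n$ is large, and in particular that $R\ge16$.

### B.1 A Warm Start

The compression needs a lower bound on the critical penalties at which an optimal path has few links.

**Lemma B.1.** In time $O(n)$, one can find an integer $\alpha\ge-3U$ that is at most every critical penalty and satisfies $N_\alpha(0,n)\le2kR\rho$.

*Proof.* For an interval $[a,b]$, define
$$t(a,b)=\max_{a<z<b}\{c(a,b)-c(a,z)-c(z,b)\},$$
with $t(a,a+1)=-\infty$. By convexity in the number of links, $N_\tau(a,b)=1$ if and only if $\tau\ge t(a,b)$.

Start with $\alpha=-3U$ and one *active* interval $[0,n]$. Repeat the following $\rho$ times.

1. Split each active interval, of length $\ell$, into at most $R$ intervals of length at most $\lceil\ell/R\rceil$. Consecutive intervals share an endpoint.
2. Compute $t$ for the new intervals. If there are at least $k$ of them and the $k$th largest value exceeds $\alpha$, raise $\alpha$ to that value.
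3. Retire the new intervals with $t\le\alpha$. The others remain active.

With linear-time selection, a round takes time $O(n)$. It leaves fewer than $k$ active intervals. After $\rho$ rounds none remain, since intervals of length one retire. So at most $kR\rho$ retired intervals cover $[0,n]$.

Suppose step 2 raises $\alpha$, and let $\tau<\alpha$. Then $k$ intervals with disjoint interiors have $N_\tau\ge2$. By Lemma A.4(1), no link of a $\tau$-optimal path can span one of them. Such a path therefore has a node inside each, so $N_\tau(0,n)>k$. By Lemma A.5(3), every critical penalty is at least $\alpha$.

At the end, every retired interval has $N_\alpha=1$. By Lemma A.4(1), an $\alpha$-optimal path with fewest links has at most two nodes in each. ∎

### B.2 Compressing the Graph

We maintain an integer range $[\alpha,\beta]$ that contains a critical penalty and satisfies $N_\alpha(0,n)\le2kR\rho$. Initially, $\alpha$ comes from Lemma B.1 and $\beta=3U$. Define
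$$\Delta=\beta-\alpha,\qquad\theta=\left\lfloor\frac{\Delta}{kR}\right\rfloor,\qquad\varphi=D_\beta-D_\alpha,\qquad m_0=2k^2R^2\rho,\qquad S=\left\lceil\frac n{m_0}\right\rceil.$$

Divide the nodes into consecutive *buckets*. Start a new bucket whenever $\lfloor\varphi(v)/(\theta+1)\rfloor$ changes, at each multiple of $S$, and at node $n$.

By Lemma A.4(3), $\varphi$ is nondecreasing and $\varphi(n)/(\theta+1)\le m_0$. Hence there are $m=O(m_0)$ buckets. Each has at most $S$ nodes, and the integer-valued function $\varphi$ varies by at most $\theta$ on each.

Let $v_J$ be the first node of bucket $J$. For buckets $I<J$, define
$$\tilde c(I,J)=\min_{u\in I}\{D_\alpha(u)+c(u,v_J)\}-D_\alpha(v_J).$$

These costs are Monge. Indeed, for $I<I'<J<J'$, let $u$ attain $\tilde c(I,J')$ and let $u'$ attain $\tilde c(I',J)$. Use $u$ to bound $\tilde c(I,J)$ and $u'$ to bound $\tilde c(I',J')$, and apply (1).

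Let $\tilde D_\tau(J)$ be the least penalized cost from the first bucket to $J$ under $\tilde c$.

**Lemma B.2 (Compression).** For every bucket $J$,
$$\tilde D_\tau(J)\ \le\ D_\tau(v_J)-D_\alpha(v_J)\ \le\ \tilde D_{\tau+\theta}(J).$$
The first inequality holds for all $\tau\ge\alpha$, and the second for all $\tau\in[\alpha,\beta]$.

*Proof.* Put $\psi=D_\tau-D_\alpha$. Every node before $v_J$ lies in an earlier bucket. So the two shortest-path recurrences are
$$\psi(v_J)=\tau+\min_{I<J}\min_{u\in I}\{\psi(u)+D_\alpha(u)+c(u,v_J)-D_\alpha(v_J)\},$$
$$\tilde D_\tau(J)=\tau+\min_{I<J}\{\tilde D_\tau(I)+\tilde c(I,J)\}.$$
Both start at zero.

If $\tau\ge\alpha$, then $\psi$ is nondecreasing by Lemma A.4(3). Thus $\psi(u)\ge\psi(v_I)$ for $u\in I$, and the first inequality follows by induction on $J$.

If also $\tau\le\beta$, then $\varphi-\psi=D_\beta-D_\tau$ is nondecreasing. For $u\in I$ this gives
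$$\psi(u)-\psi(v_I)\le\varphi(u)-\varphi(v_I)\le\theta.$$
Hence $\psi(v_J)\le\tau+\theta+\min_{I<J}\{\psi(v_I)+\tilde c(I,J)\}$, and induction gives the second inequality. ∎

The last bucket is $\{n\}$. Define the concave function
$$\tilde G(\tau)=D_\alpha(n)+\tilde D_\tau(\{n\})-k\tau.$$
Let $\Gamma$ consist of the points of $\alpha+(\theta+1)\mathbb Z$ in $[\alpha,\beta+2\theta]$. Then $|\Gamma|\le kR+3$.

**Lemma B.3 (Progress).** If $\tilde\tau$ maximizes $\tilde G$ over $\Gamma$, then
$$[\alpha,\beta]\cap[\tilde\tau-2k\theta,\ \tilde\tau+2k\theta] \tag{2}$$
contains a critical penalty and has length at most $4\Delta/R$.

*Proof.* Choose an integer critical penalty $\tau^*\in[\alpha,\beta]$. There is a point $\tau'\in\Gamma\cap[\tau^*+\theta,\tau^*+2\theta]$. Since $\tilde D_\tau$ is nondecreasing in $\tau$, Lemma B.2 gives
$$G(\tilde\tau)\ge\tilde G(\tilde\tau)\ge\tilde G(\tau')\ge D_{\tau^*}(n)-k\tau'\ge G(\tau^*)-2k\theta.$$

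By Lemma A.5(2), the second interval in (2) meets the critical interval. It also meets $[\alpha,\beta]$, which itself meets the critical interval. Three pairwise intersecting intervals have a common point. Finally, $4k\theta\le4\Delta/R$. ∎

### B.3 Evaluating the Compressed Costs

Scanning a whole bucket for each value of $\tilde c$ would cancel the gain from compression. The next lemma avoids this.

**Lemma B.4.** A Monge matrix with $p$ rows and at most $n$ columns can be preprocessed in time $O((p+R^2)\rho)$ so that any column minimum can then be found in time $O(p/R+\log n)$.

*Proof.* Let $r(J)$ be the first minimizing row of column $J$. We keep an ordered list of *marked* columns for which $r$ is known, starting with the first and last columns.

The gap between consecutive marked columns $J<J'$ is *heavy* if it contains an unmarked column and $r(J')-r(J)>p/R$. Since $r$ is nondecreasing, there are at most $R$ heavy gaps.

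In one round, divide every heavy gap into at most $R$ nearly equal parts by marking new columns. Find their minimizing rows by Lemma A.2, using only rows $r(J),\dots,r(J')$. A round costs $O(p+R^2)$.

A gap that is not heavy never becomes heavy, so no heavy gaps remain after $\rho$ rounds. To answer a query for an unmarked column, locate its gap by binary search and scan the at most $p/R+1$ candidate rows. ∎

### B.4 Proving Theorem 1

**Algorithm 1.**

1. Compute $\alpha$ by Lemma B.1, and set $\beta=3U$.
2. While $\alpha<\beta$:
   - (a) Compute $D_\alpha$, $D_\beta$ and the buckets.
   - (b) For each bucket $I$, apply Lemma B.4 to the matrix $(D_\alpha(u)+c(u,v_J))_{u\in I,\,J>I}$.
   - (c) Maximize $\tilde G$ over $\Gamma$ by binary search on its successive differences, evaluating $\tilde G$ by Lemma A.1.
   - (d) Replace $[\alpha,\beta]$ by (2).
3. Recover the path from the penalty $\alpha$ by Lemma A.5(4).

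**Correctness.** By Lemma B.3, the range always contains a critical penalty. Since $\alpha$ never decreases, the bound on $N_\alpha(0,n)$ is preserved.

**Runtime.** Step (a) costs $O(n)$. Step (b) costs $O(n+mR^2)=O(n)$, because
$$mR^2=O(k^2R^4)=O(n^{1-2\eta/3}).$$
Step (c) evaluates $O(m\log n)$ compressed costs, each in time $O(S/R+\log n)$. Its total is $O(n\log n/R+m\log^2n)=O(n)$.

Each iteration divides $\Delta$ by at least $R/4\ge\sqrt R$. There are therefore $O(1+\log U/\log n)$ iterations. ∎

## C The Lower Bound

We first prove the $\Omega(n)$ bound. Answer every query with zero. After fewer than $n-k$ queries, some interior node $u$ off the output path has an unread row $c(u,\cdot)$. Subtracting one from that row preserves (1) and makes the output suboptimal.

For the main bound, assume $k\le\sqrt n$. Section C.4 removes this assumption.

### C.1 The Base Instance

Let $T$ be the floor of a sufficiently small absolute constant times the minimum in Theorem 4. By the bound just proved, we may assume $T\ge1$. Set
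$$L=\left\lceil\frac n{k-1}\right\rceil,\qquad H=2^{30T},\qquad W_j=H^{2(T-j)}\left\lceil\frac Lk\right\rceil,\qquad\gamma_j=(1600W_0^2)^{T-j}$$
for $0\le j\le T$. We have $\log\gamma_0=O(T^3+T\log(2+n/k^2))$. The choice of $T$ therefore ensures
$$200H^{2T}\le k,\qquad W_0\le L/100,\qquad5n^3\gamma_0\le U.$$
Also, $n>(k-1)(L-1)\ge kL/2$.

Put $o=L-W_0/2$. A *level-$j$ band* is an open interval of link lengths $(x_0,x_0+W_j)$ with $x_0\equiv o\pmod{W_j}$. We use only bands inside $(o,o+W_0)$, so their endpoints lie in $[0.99L,1.01L]$. The *upper half* of a band consists of the integers in $[x_0+W_j/2,\ x_0+W_j-1]$.

Define a strictly convex function $h$ on the positive integers by $h(1)=h(2)=0$ and
$$h(x+1)-2h(x)+h(x-1)=1+2\sum_{j<T:\ x\equiv o\ (\mathrm{mod}\ W_j)}\gamma_j. \tag{3}$$
The base costs are $c(u,v)=h(v-u)$.

To *discount row $u$* in a level-$j$ band, subtract $\gamma_j$ from $c(u,v)$ whenever $v-u$ lies in the band.

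**Lemma C.1.** If each row is discounted at most once, the costs are Monge and lie in $[-\gamma_0,2n^2\gamma_0]$.

*Proof.* It suffices to check that
$$c(u,v+1)+c(u+1,v)-c(u,v)-c(u+1,v+1)\ge0$$
whenever $u+1<v$. For the base costs, the left side equals (3) at $x=v-u$.

A discount in row $u$ lowers the left side only if $x$ is the left endpoint of that discount's band. A discount in row $u+1$ lowers it only if $x$ is the right endpoint of that discount's band. Each loss is the corresponding $\gamma_j$, and (3) covers both.

The range of the costs follows because (3) is at most $4\gamma_0$. ∎

For an integer length $x$, define
$$p_x=h(x+1)-h(x),\qquad\tau(x)=xp_x-h(x),\qquad g_x(y)=h(y)-h(x)-p_x(y-x).$$
The penalty $\tau(x)$ increases with $x$. The function $g_x$ is convex, nonnegative, and zero exactly at $x$ and $x+1$.

We have $h(y)+\tau(x)=g_x(y)+p_xy$. The terms $p_xy$ have a fixed sum along paths with fixed endpoints. So at penalty $\tau(x)$, we may charge an undiscounted link of length $y$ the amount $g_x(y)$.

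**Lemma C.2.** On an interval of length $Z\ge x+1$ with no discounted rows, the number $q$ of links in any $\tau(x)$-optimal path satisfies
$$\frac Z{x+1}-1<q<\frac Zx+1.$$

*Proof.* Extend $g_x$ by linear interpolation. With $q$ links, the least charge is $q\,g_x(Z/q)$, attained by nearly equal lengths. As a function of real $q\in[1,Z]$, this is convex, nonnegative, and zero exactly on $[Z/(x+1),Z/x]$. ∎

### C.2 Changing the Number of Links

For a given instance, write $K(x)=N_{\tau(x)}(0,n)$. This is nonincreasing in $x$.

Fix a level-$j$ band $(x_0,x_0+W)$, where $W=W_j$ and $j<T$. Put $y_0=x_0+1$ and $\ell=\lceil48L/W\rceil$, so that $\ell+1\le49L/W$. A *window* is a progression of nodes $u_i=u_0+iy_0$ for $0\le i\le\ell$.

**Lemma C.3.** Suppose no row in $[u_0,u_\ell]$ is discounted. Discount all but at most $\ell/400$ of the rows $u_0,\dots,u_{\ell-1}$ in the fixed band. Then, for every $x$ in the upper half of the band, $K(x)$ increases by at least $1$ and at most $55$.

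*Proof.* By (3),
$$g_x(y_0)\le4W^2\gamma_{j+1}\le\frac{\gamma_j}{400},\qquad g_x(y)\ge2\gamma_j\operatorname{dist}(y,[x_0,x_0+W]).$$

Let $A$ be the set of newly discounted rows, and let $P$ be a $\tau(x)$-optimal path from $u_0$ to $u_\ell$ after the discounts. We first show that $P$ has exactly $\ell$ links.

Let $E$ be the sum of the distances of the link lengths of $P$ from $[x_0,x_0+W]$. The progression has charge at most $\gamma_j\ell/400-\gamma_j|A|$. The path $P$ has charge at least $2\gamma_jE-\gamma_j|A\cap P|$. Therefore
$$|A\setminus P|+2E\le\ell/400.$$
In particular, $E<L/8$, and $P$ misses at most $\ell/200$ nodes of the progression.

Consider two consecutive common nodes of $P$ and the progression. They are $i\le\ell/200+1$ steps apart in the progression, so $iW\le0.26L$. Suppose $P$ uses $i'$ links between them.

- If $i'>i$, then $E\ge i'x_0-iy_0\ge x_0-i\ge0.73L$.
- If $i'<i$, then $E\ge iy_0-i'(x_0+W)\ge x_0-iW\ge0.73L$.

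Both cases contradict $E<L/8$. So $P$ has exactly $\ell$ links.

Let $q$ be the value of $N_{\tau(x)}(u_0,u_\ell)$ before the discounts. Since $W/4\le x-y_0<W-1$, Lemma C.2 gives
$$5\le\frac{\ell(x-y_0)}x-1<\ell-q<\frac{\ell(x+1-y_0)}{x+1}+1<51.$$

The costs inside $[0,u_0]$ and $[u_\ell,n]$ have not changed. By Lemma A.4(2), cutting at $u_0$ and $u_\ell$ changes the link count by at most two in each instance. The increase in $K(x)$ is thus within four of $\ell-q$. ∎

### C.3 The Adversary

Set
$$\varepsilon=10^{-5},\qquad\omega_j=W_j/H,\qquad M_j=500^{\,j+1}k\omega_j/L.$$
For $j<T$ we have $k\omega_j/L\ge H$. Fix $2T$ disjoint *blocks* of $\lfloor n/(2T)\rfloor$ consecutive nodes.

The adversary runs phases $j=0,\dots,T-1$, each lasting $\lfloor\varepsilon n\rfloor$ queries. During a phase, it answers according to a fixed instance. A query $(u,v)$ lies *in* a band if $v-u$ does.

At the start of phase $j$, the adversary has an instance, a current level-$j$ band, and an interval $[a,b]$ with these properties:

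- **(I1)** The instance agrees with all earlier answers. Its discounted rows lie in at most $j$ blocks.
- **(I2)** At most $\varepsilon n$ queries have been made in the current band.
- **(I3)** $[a,b]$ lies in the upper half of the band, with $b=a+\omega_j$ and $a\equiv o\pmod{\omega_j}$.
- **(I4)** $k-M_j\le K(b)\le K(a)<k$.

**Initialization.** Use the base instance, the band $(o,o+W_0)$, and $a=L$. Lemma C.2 gives $K(a)<n/L+1\le k$ and
$$K(b)>\frac{(k-1)(L-1)}{L+\omega_0+1}-1\ge k-2-\frac{k(\omega_0+2)}L\ge k-M_0.$$

**Lemma C.4.** At any time in phase $j$, there are instances $c^{(0)},\dots,c^{(m)}$, where $m=\lfloor M_j\rfloor+1$ and $c^{(0)}$ is the current instance, with the following properties. All agree with the answers so far. Their new discounts lie in one previously unused block. Their link counts satisfy
$$1\le K^{(i+1)}(x)-K^{(i)}(x)\le55\qquad\text{for all integers }x\in[a,b]. \tag{4}$$

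*Proof.* Call a row *touched* if it has been queried in the current band. At most $2\varepsilon n$ rows are touched. At least $T$ blocks are unused, so one of them has at most $2\varepsilon n/T$ touched rows.

This block has at least $n/(4T)\ge kL/(8T)$ nodes. Pack it with disjoint slots of $(\ell+1)y_0\le50L^2/W_j$ consecutive nodes. There are at least $kW_j/(800TL)$ slots, and they cover at least half of the block. So at most a $16\varepsilon$ fraction of the covered rows is touched.

In at least half of the slots, the touched fraction is at most $32\varepsilon$. Each slot is the disjoint union of $y_0$ windows. Every such slot therefore contains a window with at most $32\varepsilon(\ell+1)\le\ell/400$ touched rows. The number of these slots is at least
$$\frac{kW_j}{1600TL}=\frac H{1600T}\cdot\frac{k\omega_j}L\ge2M_j\ge m.$$

Take $m$ such windows in different slots, and discount their untouched rows among $u_0,\dots,u_{\ell-1}$, one window at a time. No queried entry changes. Lemmas C.1 and C.3 complete the proof. ∎

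**The algorithm cannot stop during phase $j$.** By (I4) and (4), $K^{(0)}(a)<k$ and $K^{(m)}(b)>k$. We show that no $k$-link path $P$ is optimal for both $c^{(0)}$ and $c^{(m)}$.

Otherwise, by Lemma A.5(3), $P$ is $\tau$-optimal for $c^{(0)}$ for some $\tau\le\tau(a)$. It is also $\tau'$-optimal for $c^{(m)}$ for some $\tau'>\tau(b)$.

Choose a block with no discounts in either instance. By Lemmas C.2 and A.4(1), each of its subintervals of length $3L$ has $N_\tau\ge2$, and so contains a node of $P$. The part of $P$ inside the block therefore spans a length
$$Z\ge\frac{kL}{8T}-1-6L\ge\frac{kL}{16T}.$$

This subpath is optimal for the base costs at both $\tau$ and $\tau'$. It is therefore optimal at every penalty between them, including $\tau(a)$ and $\tau(b)$. Lemma C.2 then implies $Z/(a+1)-Z/b<2$. However,
$$\frac Z{a+1}-\frac Zb=\frac{Z(\omega_j-1)}{(a+1)b}\ge\frac{kL}{16T}\cdot\frac{HL}{2k}\cdot\frac1{2L^2}=\frac H{64T}>2,$$
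a contradiction.

**Moving to phase $j+1<T$.** Apply Lemma C.4 at the end of phase $j$. For an integer $x\in[a,b]$, let $i(x)$ be the largest $i$ with $K^{(i)}(x)<k$. The function $i(x)$ is nondecreasing. By (I4) and (4), it satisfies $0\le i(x)<M_j$.

Since $\omega_j=HW_{j+1}$, the interval $[a,b]$ contains $H$ bands of level $j+1$. At most $T\varepsilon n$ queries have been made in total. So at least $H-T$ of these bands have received at most $\varepsilon n$ queries.

The upper half of each such band contains $H/2-1$ intervals that satisfy (I3) at level $j+1$. Altogether, this gives at least $H^2/4$ intervals with disjoint interiors. One of them, $[a',b']$, satisfies
$$i(b')-i(a')\le4M_j/H^2.$$

Adopt this interval, its band, and the instance $c^{(i(a'))}$. Properties (I1)–(I3) hold, and the new link count at $a'$ is below $k$. Since $K^{(i(b')+1)}(b')\ge k$, inequality (4) gives
$$K^{(i(a'))}(b')\ge k-55\left(1+\frac{4M_j}{H^2}\right)\ge k-\frac{275M_j}{H^2}\ge k-M_{j+1}.$$
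Here we used $M_j/H^2\ge1$ and $M_{j+1}=500M_j/H^2$. This proves (I4).

A correct algorithm must therefore make at least $T\lfloor\varepsilon n\rfloor$ queries. This proves Theorem 4 for $k\le\sqrt n$.

### C.4 Larger Values of $k$

Suppose $\sqrt n<k\le n/2$. Set $k'=\lfloor\sqrt{n-k}\rfloor$ and $n'=n-k+k'$, and use the instances above for $(n',k')$. The minimum in Theorem 4 changes by at most a constant factor. We may choose the constant defining $T$ so that $5n^3\gamma_0\le U$ still holds.

Extend an instance $c$ to the nodes $0,\dots,n$ by
$$\bar c(u,v)=\begin{cases}c(u,\min\{v,n'\})&\text{if }u<n',\\-5n^3\gamma_0&\text{if }u\ge n'.\end{cases}$$
Inequality (1) holds with equality if $y\ge n'$, and is inherited from $c$ otherwise.

By the cost range in Lemma C.1, every optimal $k$-link path visits all of $n',\dots,n$. Its first $k'$ links then solve the original instance. Each query to $\bar c$ needs at most one query to $c$, so the lower bound carries over. ∎

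## D Deferred Proofs

**Proof of Theorem 2.** Radix sort the pairs $(w_i,\lambda_i)$ by $w_i$, in time $O(d+dB/\log d)$. Define
$$c(u,v)=\sum_{i=u}^v\lambda_i(w_v-w_i)(w_i-w_u).$$

We use three facts from [WS26, Appendix D]:

- these costs satisfy (1);
- each can be evaluated in constant time from the prefix sums of $\lambda_i$, $\lambda_iw_i$ and $\lambda_iw_i^2$;
- some optimal quantization set consists of entries of $w$ and contains $w_1$ and $w_d$.

The nodes of a cheapest $(s-1)$-link path from $1$ to $d$ thus give an optimal set. The costs are integers of $O(B+\log d)$ bits, so Theorem 1 applies. ∎

**Proof of Corollary 3.** Radix sort the input in time $O(n)$.

*Clustering.* Let $c(u,v)$ be the cost of one cluster containing points $u+1,\dots,v$. For both objectives, these costs are Monge and can be evaluated in constant time from prefix sums. A cheapest $k$-link path gives an optimal clustering [GLM+17]. The $k$-median costs are integers of $O(\log n)$ bits, which proves part 1.

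For $k$-means, put $M=\lceil4n^{C+2}\rceil$ and
$$c'(u,v)=\lfloor Mc(u,v)\rfloor+(v-u)^2.$$
In each adjacent Monge inequality, rounding loses less than $2$ and the square gains $2$. So $c'$ is Monge.

Every path $P$ satisfies $|c'(P)-Mc(P)|\le n^2$. An optimum for $c'$ therefore has additive error at most $n^{-C}/2$. A nonzero $k$-means cost on integer points is at least $1/2$, which proves part 2.

*Prefix codes.* Let $D$ be the length limit. On sorted input, an ordinary Huffman tree can be built in time $O(n)$. For positive polynomially bounded frequencies, its depth is $O(\log n)$. Either it meets the limit, or $D=O(\log n)$.

Let $F(t)$ be the sum of the $t$ smallest frequencies. By [LP95, GZ10], an optimal code can be recovered in linear time from a cheapest path from $0$ to $n-1$ with at most $D$ links. Here $c(u,v)=F(2v-u)$, and links with $2v-u>n$ are forbidden.

Extend $F$ beyond $n$ with slope $nF(n)$. The extension is convex, so the costs are Monge. They are polynomially bounded, and a forbidden link now costs more than any feasible path.

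Compute a $0$-optimal path by Lemma A.1. If it has at most $D$ links, use it. Otherwise, convexity of $f$ shows that an optimum with exactly $D$ links exists, and Theorem 1 finds one in time $O(n)$. ∎
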